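\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rad}{\hat{\mathfrak R}_S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgm}{sgm}

\title{\textbf{Rademacher Complexity of Contrastive Divergence}\\
\textsc{Gibbs chains of any length and mean-field approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann machines are trained by contrastive divergence (CD), which runs a Markov chain for $T$ steps from each data point. We determine the statistical price of these steps. For a restricted Boltzmann machine with $D$ parameters of polynomial size, the Rademacher complexity of the CD update on $n$ samples is $O(\sqrt{D\ln D/n})$ for all $T$ simultaneously, however slowly the chain mixes. It remains polynomial in the size of the machine when both $T$ and the weights are unrestricted. If sampling is replaced by mean-field iteration, the complexity becomes $\sqrt{TD\ln D/n}$. We prove lower bounds of the same orders for machines with layers of equal size. The main tool is a perturbation bound for arbitrary reversible Markov chains that is uniform in time and involves no mixing time.
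\end{abstract}

\section{Introduction}
A restricted Boltzmann machine (RBM) models binary data by coupling a visible layer to a hidden layer \citep{Smolensky}. Its likelihood gradient is intractable, so it is trained by contrastive divergence \citep{Hinton}. The CD-$T$ update compares the statistics of a data point with those found after $T$ steps of Gibbs sampling. A deterministic variant propagates means in place of samples \citep{Welling}.

Increasing $T$ brings the Gibbs update closer to the gradient. It also turns the update into a network of depth $2T$, and the known capacity bounds for such networks grow with depth \citep{KM,KS}. This raises the question whether a longer chain needs more data.

\citet{Zhang} began the study of this question. That paper gives an upper bound on the Rademacher complexity of the likelihood, and a larger upper bound for mean-field CD-1 in terms of a VC dimension that is left open. It gives no lower bound, and it treats the mean-field step as a harmless simplification. The later statistical theory of CD concerns exponential families and assumes that the chain contracts \citep{Jiang,Glaser}. \citet{Khoo} use Rademacher complexity for a different training method, variational inference with RBMs.

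The goal of this paper is to find the complexity of the update itself, for every $T$. We work with the update because CD is in general not the gradient of any objective \citep{Sutskever}. Take $m$ units in each layer, parameters bounded by $\Lambda$, and at most $T$ steps. Write the worst-case Rademacher complexity as $\min\{1,\sqrt{d/n}\}$. Up to absolute constants, we prove the following bounds on $d$.
\begin{center}
\begin{tabular}{lll}
\toprule
Update & Lower bound & Upper bound\\
\midrule
Gibbs CD (Theorems \ref{upper}, \ref{lower}) & $m^2\min\{T,\ \ln\Lambda,\ m\}$ & $m^2\min\{T\ln m,\ \ln\Lambda,\ m\}$\\
Mean-field CD (Theorem \ref{mf}) & $m^2\,T\ln m$ & $m^2\,T\ln\Lambda$\\
\bottomrule
\end{tabular}
\end{center}
The first row allows $T=\infty$ and $\Lambda=\infty$, and its two sides agree once $T\ge\min\{\ln\Lambda,m\}$. The second row holds up to exponentially large $T$, and its two sides agree when $T$ and $\Lambda$ are polynomial in $m$. The lower bounds require $\Lambda$ to exceed a fixed polynomial, as specified in the theorems. The exact gradient has $d=O(m)$. So CD does increase the complexity, but with polynomial weights almost all of the increase occurs in the first Gibbs step. Mean-field iteration pays again at every step, and can need exponentially more data than sampling.

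The upper bound rests on Theorem \ref{stable}, which extends the Lipschitz continuity of graphical models \citep{Honorio} from their equilibrium to their dynamics at all times. Standard time-uniform perturbation bounds grow with the mixing time \citep{Mitrophanov}, and the entrywise bound of \citet{OCinneide} for the stationary law grows with the number of states. Both quantities can be exponential for an RBM. Our bound grows only with the logarithm of the inverse stationary probability of the starting state. Perturbations of constant size, in contrast, can change the order of the mixing time \citep{Ding}.

Several techniques below are borrowed. The proof of Theorem \ref{stable} combines sectorial forms \citep{Kato}, the Ritt resolvent condition \citep{Nagy} and the two-constants theorem. Lemma \ref{time} is a discrete version of an inequality of \citet{Borwein}. The counting of sign patterns follows \citet{Goldberg} and \citet{KS}. The lower bounds use bit extraction \citep{Bartlett,KS} and the idea of driving a symmetric network by a binary counter \citep{Goles,Orponen}. See \citet{Doron} for recent related work on iterated threshold functions.

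\section{Preliminaries}
Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\sgm(u)=1/(1+e^{-u})$. We first introduce reversible chains.

\begin{definition}
A \emph{conductance} on a finite set $\Omega$ is a symmetric function $\gamma:\Omega^2\to[0,\infty)$ with $\gamma(a):=\sum_b\gamma(a,b)>0$ for all $a$. Its transition matrix and stationary law are
\[
K(a,b)=\gamma(a,b)/\gamma(a),\qquad \mu(a)=\gamma(a)\Big/\sum_b\gamma(b).
\]
\end{definition}

Next comes the measure of complexity.

\begin{definition}
For a class $\mathcal F$ and a sample $S=(x^{(1)},\dots,x^{(n)})$, the \emph{empirical Rademacher complexity} is
\[
\Rad(\mathcal F)=\E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x^{(i)}),
\]
where the $\sigma_i$ are independent uniform signs. We write $N(\mathcal F,\varepsilon)$ for the least number of balls of radius $\varepsilon$ in the supremum norm that cover $\mathcal F$.
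\end{definition}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $\mathcal F$ is $[-1,1]$-valued and $\ln N(\mathcal F,\varepsilon)\le d\ln(e/\varepsilon)$ for $0<\varepsilon\le1$, then $\Rad(\mathcal F)\le C\sqrt{d/n}$ \citep{Dudley}.
\item[(F2)] The same bound holds for a Boolean class of VC dimension $d$ \citep{Dudley,Haussler}.
\item[(F3)] Any $s$ real polynomials of degree at most $r\ge1$ in $p$ variables take at most $(Csr)^p$ sign patterns in $\{-,0,+\}^s$ \citep{Pollack}.
\end{itemize}

Finally we define the model and its two updates.

\begin{definition}
An RBM has visible state $x\in\{0,1\}^k$, hidden state $h\in\{0,1\}^m$ and parameters $\theta=(\mathbf W,\mathbf b,\mathbf c)\in\R^D$, where $D=km+k+m$. Its law is
\[
p_\theta(x,h)\ \propto\ \gamma_\theta(x,h)=\exp(x^\top\mathbf Wh+\mathbf b^\top x+\mathbf c^\top h).
\]
Its $D$ \emph{statistics} are $x_ih_j$, $x_i$ and $h_j$. The \emph{Gibbs chain} starts at $X_0=x$ and draws $H_t\sim p_\theta(\cdot\mid X_t)$ and $X_{t+1}\sim p_\theta(\cdot\mid H_t)$. We write $P_\theta$ for the transition matrix of $(X_t)$. The \emph{mean-field iteration} starts at $\tilde x_0=x$ and sets
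\[
\tilde h_t=\sgm(\mathbf c+\mathbf W^\top\tilde x_t),\qquad \tilde x_{t+1}=\sgm(\mathbf b+\mathbf W\tilde h_t).
\]
\end{definition}

\begin{definition}
The coordinates of the Gibbs and mean-field CD-$t$ updates that belong to a statistic $\phi$ are
\[
\Delta^\phi_{\theta,t}(x)=\E\big[\phi(X_0,H_0)-\phi(X_t,H_t)\big],\qquad
\tilde\Delta^\phi_{\theta,t}(x)=\phi(\tilde x_0,\tilde h_0)-\phi(\tilde x_t,\tilde h_t).
\]
For $T,\Lambda\in[1,\infty]$, the class $\mathcal G(T,\Lambda)$ consists of all $\Delta^\phi_{\theta,t}$ with $\phi$ a statistic, $1\le t\le T$ and $\|\theta\|_\infty\le\Lambda$. The class $\mathcal M(T,\Lambda)$ is defined in the same way from $\tilde\Delta$.
\end{definition}

Put $\psi_\theta(x)=\E_{p_\theta}[\phi(x,h)\mid x]\in[0,1]$. Then
\begin{equation}\label{delta}
\Delta^\phi_{\theta,t}=\psi_\theta-P_\theta^t\psi_\theta .
\end{equation}

\section{Lipschitz Continuity}
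In this section we show that the law of a reversible chain at time $t$ is a Lipschitz function of its log-conductances, with a constant independent of $t$. The idea is to allow complex conductances.

Fix a conductance $\gamma$ and a symmetric function $V:\Omega^2\to[-1,1]$. For complex $z$ put
\[
\gamma_z(a,b)=\gamma(a,b)e^{zV(a,b)},\qquad \gamma_z(a)=\sum_b\gamma_z(a,b),\qquad K_z(a,b)=\gamma_z(a,b)/\gamma_z(a).
\]
Let $\rho=\pi/16$. For $|z|\le\rho$ we have $\operatorname{Re}\gamma_z(a)>0$, so $K_z$ is holomorphic near this disc.

\begin{lemma}\label{power}
For $|z|\le\rho$ and $t\ge1$, the norm of $K_z^t$ on $L^2(\mu)$ is at most $40$.
\end{lemma}
\begin{proof}
Scale $\gamma$ so that $\gamma(a)=\mu(a)$. Since $\gamma_z$ is symmetric, for all complex $f$ and $\lambda$,
\begin{multline}\label{form}
\sum_a\gamma_z(a)\overline{f(a)}\,(\lambda f-K_zf)(a)\\
=\frac14\sum_{a,b}\gamma_z(a,b)\Big[(\lambda-1)|f(a)+f(b)|^2+(\lambda+1)|f(a)-f(b)|^2\Big].
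\end{multline}
Let $\Sigma$ be the closed square with vertices $\pm1,\pm i$. Let $\lambda\ne\pm1$ lie outside its interior, and put $r(\lambda)=\min\{|\lambda-1|,|\lambda+1|\}$. The angle between $\lambda-1$ and $\lambda+1$ is at most $3\pi/4$. Indeed, it is zero for real $\lambda$, and otherwise the triangle $-1,\lambda,1$ has a base angle of at least $\pi/4$.

It follows that all terms on the right of \eqref{form} have argument within $3\pi/8+\rho=7\pi/16$ of one fixed direction. The right side therefore has modulus at least $\cos(7\pi/16)e^{-\rho}r(\lambda)\|f\|^2$. The left side has modulus at most $e^\rho\|f\|\,\|(\lambda-K_z)f\|$. Hence the spectrum of $K_z$ lies in $\Sigma$, and
\begin{equation}\label{resolvent}
\|(\lambda-K_z)^{-1}\|\le 8/r(\lambda).
\end{equation}

Now write $K_z^t=\frac1{2\pi i}\oint\lambda^t(\lambda-K_z)^{-1}d\lambda$. The contour is the boundary of the union of $\Sigma$ and the discs of radius $1/(2t)$ about $\pm1$. By \eqref{resolvent}, each circular arc contributes at most $8\sqrt e$. On a side of $\Sigma$, a point with $r(\lambda)=r$ has $|\lambda|^2=1-\sqrt2r+r^2$. So $|\lambda|\le1$ there, and $|\lambda|^t\le e^{-tr/3}$ when $r\le1/\sqrt2$. The four sides contribute at most
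\[
\frac{32}{2\pi}\Big(\int_{1/(2t)}^\infty e^{-tr/3}\frac{dr}r+\ln2\Big)<11 .
\]
Finally, $16\sqrt e+11<40$.
\end{proof}

\begin{theorem}\label{stable}
Let $\gamma,\gamma'$ be conductances with $e^{-\delta}\gamma\le\gamma'\le e^\delta\gamma$. Let $K,K'$ be their transition matrices, and let $\mu$ be the stationary law of $\gamma$. Then for every state $a$,
\[
\sup_{t\ge1}\ \sum_b\big|K^t(a,b)-K'^t(a,b)\big|\ \le\ 10\,\delta\Big(9+\ln\frac1{\mu(a)}\Big).
\]
\end{theorem}
\begin{proof}
The left side is at most $2$, so we may assume $0<\delta\le1$. Choose $V$ with $\gamma'=\gamma_\delta$. Fix $t$ and $f:\Omega\to[-1,1]$, and put $F(z)=(K_z^tf)(a)$.

For real $z$ the matrix $K_z$ is stochastic, so $|F(z)|\le1$. For $|z|\le\rho$, Lemma \ref{power} gives $|F(z)|\le e^M$, where $M=\ln40+\frac12\ln(1/\mu(a))$. The harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on $(-1,1)$ and $1$ on the upper unit semicircle. Apply the maximum principle to the subharmonic function $\ln|F(\rho\zeta)|$ on each half-disc. This gives
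\[
\ln|F(\rho\zeta)|\le\frac{2M}\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le\frac{4M}\pi\arctan|\zeta|\qquad(|\zeta|<1).
\]
Cauchy's estimate on the circle $|\zeta|=1/M$ now yields
\[
|F'(0)|\le e^{4/\pi}M/\rho\le70+10\ln(1/\mu(a)).
\]
The same argument applies with $\gamma_s$ in place of $\gamma$, for each $s\in[0,\delta]$. The stationary law of $\gamma_s$ gives $a$ mass at least $e^{-2}\mu(a)$. Hence $|F'(s)|\le90+10\ln(1/\mu(a))$. Integrate over $s$ and take the supremum over $f$.
\end{proof}

\begin{remark}\label{sqrt}
Some dependence on $\mu(a)$ is necessary. On $\{-\ell,\dots,\ell\}$ let $\gamma(i,i)=\gamma(i,i+1)=2^i$, and start at $0$, so that $\ln(1/\mu(0))$ has order $\ell$. The first $\ell$ increments are independent and identically distributed. Multiplying the loops by $e^\delta$ changes their mean by order $\delta$. By the central limit theorem, $\delta=\ell^{-1/2}$ moves the law at time $\ell$ by a constant.
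\end{remark}

\begin{corollary}\label{lip}
For all $\theta,\theta',\phi,x$ and all $t\ge1$,
\[
|\Delta^\phi_{\theta,t}(x)-\Delta^\phi_{\theta',t}(x)|\le C(k+\|\theta\|_1)\,\|\theta-\theta'\|_1 .
\]
\end{corollary}
\begin{proof}
Let $\Omega$ be the disjoint union of the visible states and the hidden states, with conductance $\gamma_\theta(x,h)$ between $x$ and $h$. Then $P_\theta$ is the restriction of $K^2$ to the visible states, and
\[
\mu(x)=p_\theta(x)/2\ge2^{-k-1}e^{-\|\theta\|_1}.
\]
Apply Theorem \ref{stable} with $\delta=\|\theta-\theta'\|_1$. The claim follows from \eqref{delta} and $|\psi_\theta-\psi_{\theta'}|\le\delta$.
\end{proof}

\section{Rademacher Complexity with CD-$T$ Approximation}
We prove the upper bound first. It needs control of the dependence on time that is valid for all weights.

\begin{lemma}\label{time}
Let $f(t)=(P_\theta^t\psi)(x)$, where $0\le\psi\le1$. Then
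\[
\sum_{t\ge1}|f(t+1)-f(t)|\le2^k\qquad\text{and}\qquad|f(t+1)-f(t)|\le4^k/t\quad(t\ge1).
\]
\end{lemma}
\begin{proof}
The matrix $P_\theta$ is a diagonal block of the square of a self-adjoint matrix, so it is diagonalizable with eigenvalues in $[0,1]$. Let $\mathcal E$ be the span of the functions $u\mapsto\lambda^u$ over its nonzero eigenvalues. This space is shift invariant and has dimension at most $2^k$. For $t\ge1$, the difference $f(t+1)-f(t)$ agrees with some $g\in\mathcal E$.

By Rolle's theorem, a nonzero element of $\mathcal E$ has fewer than $2^k$ real zeros. So $f$ has at most $2^k$ monotone pieces on $t\ge1$. Since $0\le f\le1$, the first claim follows.

For the second claim, restrict $\mathcal E$ to $I=\{0,\dots,t-1\}$ and take an Auerbach basis $(e_j)$ of the restriction in the $\ell_1$ norm. Thus $\|e_j\|_1=1$, and every coefficient of every $e\in\mathcal E$ has modulus at most $\|e\|_1$. By averaging, some $u_0\in I$ has $\sum_j|e_j(u_0)|\le2^k/t$. Hence
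\[
|e(u_0)|\le\frac{2^k}t\sum_{u\in I}|e(u)|\qquad\text{for all }e\in\mathcal E.
\]
Take $e(u)=g(u+t-u_0)$ and use the first claim.
\end{proof}

\begin{theorem}\label{upper}
For all $k,m$, all $T,\Lambda\in[1,\infty]$ and every sample $S$ of size $n$,
\[
\Rad(\mathcal G(T,\Lambda))\le C\sqrt{\frac{D\,\min\{\ln(\Lambda D),\ k+m,\ T\ln(k+m)\}}n}.
\]
\end{theorem}
\begin{proof}
We prove the three bounds separately. Let $0<\varepsilon\le1$.

\emph{Bounded weights, any number of steps.} By Corollary \ref{lip}, a grid of $(C\Lambda^2D^2/\varepsilon)^D$ values of $\theta$ approximates the class within $\varepsilon/2$, for all $t$ at once. Fix a grid point and a statistic. Summing Lemma \ref{time} over $x$ shows that the curve $t\mapsto\Delta^\phi_{\theta,t}$ has length at most $4^k$ in the supremum norm. It is therefore covered by $1+2\cdot4^k/\varepsilon$ balls of radius $\varepsilon/2$. So
\[
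\ln N(\mathcal G(\infty,\Lambda),\varepsilon)\le CD\ln(\Lambda D/\varepsilon),
\]
and (F1) applies.

\emph{Any weights, any number of steps.} We replace a long run by a run of random length. Let $L=\lceil8\cdot16^k/\varepsilon^2\rceil$ and $t\ge L$. Put $q=t/(t+L)$. Let $\tau$ be a sum of $L$ independent variables, each equal to $j\ge0$ with probability $(1-q)q^j$. Then
\[
\E\tau=t,\qquad \operatorname{Var}\tau\le2t^2/L,\qquad \E P_\theta^\tau=R_{\theta,q}:=(1-q)^L(I-qP_\theta)^{-L}.
\]
For $f$ as in Lemma \ref{time}, we have $|f(\tau)-f(t)|\le2\cdot4^k|\tau-t|/t$. This follows from the lemma if $\tau\ge t/2$, and from $0\le f\le1$ otherwise. Taking expectations gives
\[
|R_{\theta,q}\psi_\theta-P_\theta^t\psi_\theta|\le2\cdot4^k\sqrt{2/L}\le\varepsilon .
\]
Thus, for each statistic, it suffices to cover $L$ families. These are the family $\{\psi_\theta-R_{\theta,q}\psi_\theta\}$, with parameters $\theta$ and $q\in(0,1)$, and the families $\{\psi_\theta-P_\theta^t\psi_\theta\}$ for $1\le t<L$.

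Use the variables $e^{\theta_1},\dots,e^{\theta_D}$ and $q$. Each $\gamma_\theta(x,h)$ is a monomial of degree at most $D$. The entries of $P_\theta$ and $\psi_\theta$ are rational functions with the common positive denominator $\prod_x\gamma_\theta(x)\prod_h\gamma_\theta(h)$, of degree at most $2^{k+m}D$. Also $\det(I-qP_\theta)>0$. By Cramer's rule, in each family the value at a given $x$ is a rational function of degree at most $(2^{k+m}/\varepsilon)^C$, with positive denominator.

Compare the values at all $2^k$ points $x$ with all multiples of $\varepsilon$ in $[-1,1]$. By (F3) there are at most $(2^{k+m}/\varepsilon)^{CD}$ outcomes. Two functions with the same outcome differ by at most $\varepsilon$. Therefore
\[
\ln N(\mathcal G(\infty,\infty),2\varepsilon)\le CD\big(k+m+\ln(1/\varepsilon)\big),
\]
and (F1) applies.

\emph{Any weights, few steps.} By the previous bound we may assume $T\le k+m$. Realize the $n$ chains by setting a unit to $1$ when its input is at least an independent standard logistic variable. Fix all these variables. Given the history, each new unit value is the indicator of a halfspace in $\theta$. So on any $d$ of the $n$ chains, each of the $2T+1$ layer updates multiplies the number of possible histories by at most $(d(k+m)+1)^D$.

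If the Boolean functions $\phi(X_t,H_t)$, $0\le t\le T$, shatter $d$ of the chains, then
\[
2^d\le(T+1)D\,(d(k+m)+1)^{(2T+1)D}.
\]
This gives $d\le CTD\ln(k+m)$. Apply (F2) and average over the logistic variables with Jensen's inequality. Each $\Delta^\phi_{\theta,t}$ is a difference of two of the resulting expectations, which completes the proof.
\end{proof}

Symmetrization and McDiarmid's inequality give the following guarantee.

\begin{corollary}
Let $S$ consist of $n$ independent samples from any distribution. With probability at least $1-\eta$, every coordinate of the empirical CD-$t$ update is within
\[
C\sqrt{\frac{D\min\{\ln(\Lambda D),\ k+m\}+\ln(2/\eta)}n}
\]
of its population value, simultaneously for all $t\ge1$ and all $\|\theta\|_\infty\le\Lambda$.
\end{corollary}

\begin{remark}
A deep Boltzmann machine becomes an RBM with some weights fixed at zero when its even and odd layers are grouped. The proofs above cover its alternating Gibbs chain from any initial state. Here $D$ can be taken to be the number of free weights and biases, and $k+m$ is the total number of units. No further dependence on the number of layers appears.
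\end{remark}

We turn to lower bounds, for which we take $k=m$. Say that $\mathcal F$ \emph{stores $d$ bits} if there are points $x_1,\dots,x_d$ such that, for every $y\in\{0,1\}^d$, some $f\in\mathcal F$ has $|f(x_i)+y_i|\le1/4$ for all $i$. In our constructions $f$ is the update for the bias of a visible unit that starts at $0$ and ends near $y_i$.

\begin{lemma}\label{store}
If $\mathcal F$ stores $d$ bits, then $\sup_S\Rad(\mathcal F)\ge\frac18\min\{1,\sqrt{d/n}\}$.
\end{lemma}
\begin{proof}
Discarding points if necessary, assume $d\le n$. Let $S$ contain each $x_i$ at least $\lfloor n/d\rfloor$ times and no other point. Let $Z_i$ be the sum of the signs on the copies of $x_i$. Adding $1/2$ to every function leaves $\Rad$ unchanged. Choosing $y_i=\one[Z_i<0]$ then gives
\[
\Rad(\mathcal F)\ge\frac1{4n}\sum_i\E|Z_i|\ge\frac d{4n}\sqrt{\lfloor n/d\rfloor/2}\ge\frac18\sqrt{d/n},
\]
by Khintchine's inequality.
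\end{proof}

\begin{remark}\label{one}
For large $m$ and $\Lambda\ge9\ln m$, both $\mathcal G(1,\Lambda)$ and $\mathcal M(1,\Lambda)$ store $v^2$ bits, where $v=\lfloor(m-1)/2\rfloor$. Use visible units $\alpha,\alpha'\in\{0,1\}^v$ and $o$, and put $G=3\ln m$. For $j\le v$, give $h_j$ the input $G(2\sum_iy_{ij}\alpha_i+2\alpha'_j+2o-3)$, and give $o$ the input $G(2\sum_{j\le v}h_j-1)$. Start with $o=0$ and with $\alpha,\alpha'$ the $i$th and $j$th unit vectors. One step sets $o$ to $y_{ij}$, with error probability, or mean-field error, less than $1/4$.

By comparison, a coordinate of the exact likelihood gradient is $\psi_\theta$ minus a constant in $[0,1]$. It involves at most one hidden unit, and the logistic representation with (F2) bounds its complexity by $C\sqrt{m/n}$.
\end{remark}

To store more bits we must make an RBM compute. The obstacle is that its weights are symmetric, which we overcome with a clock.

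A \emph{network} is a square matrix $J$ together with a vector $\beta$. The \emph{field} of unit $a$ in state $y$ is $(Jy+\beta)_a$. The \emph{weight} of $a$ is $w_a=|\beta_a|+\sum_b|J_{ab}|$, and the \emph{total weight} is $\sum_aw_a$.

\begin{lemma}\label{clock}
For each $j\ge0$ there are a symmetric network with $3j+2$ units and total weight at most $6\cdot120^j$, and distinct Boolean states $y(0)=0,y(1),\dots,y(3\cdot2^j-1)$, with these properties.
\begin{enumerate}
\item For $r<3\cdot2^j-1$, the field of $a$ in state $y(r)$ is at least $1$ if $y_a(r+1)=1$, and at most $-1$ otherwise.
\item Two units $(\chi,\chi')$ cycle through the values $(0,0),(1,0),(1,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$, give $\chi$ and $\chi'$ the fields $1+2\chi'$ and $-1+2\chi$.

Suppose that the network for $j$ has $u$ units, total weight $w$ and fields $f_a$. Every unit we construct has weight at least $1$, so $u\le w$. Put
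\[
\tau=3\cdot2^j,\qquad y^*=y(\tau-3),\qquad R_a=3w_a+3,\qquad M=1+\sum_aR_a\le7w .
\]
Add three units $e,p,q$, and use the following fields, where $\operatorname{dist}$ is Hamming distance:
\begin{align*}
a&:\quad 3f_a+2(2y_a^*-1)e-R_a(p-q),\\
e&:\quad 1-2\operatorname{dist}(y,y^*)+2M(e+p),\\
p&:\quad 2M(e+q)-M-\textstyle\sum_aR_ay_a,\\
q&:\quad 2Mp-M+\textstyle\sum_aR_ay_a .
\end{align*}
Since $\operatorname{dist}(y,y^*)=\sum_ay_a^*-\sum_a(2y_a^*-1)y_a$, these fields are affine and the couplings are symmetric.

For $0\le r<2\tau$, let the old units be in state $y(r\bmod\tau)$, and let
\[
e=\one[r\ge\tau-2],\qquad p=\one[r\ge\tau-1],\qquad q=\one[r\ge\tau].
\]
The old states are distinct, so the field of $e$ is at most $-1$ before time $\tau-3$. It is $1$ at that time, and at least $1$ afterwards because $M\ge u$. By the choice of $M$, the unit $p$ follows $e$ and $q$ follows $p$, with margin $1$. At time $\tau-1$ every old unit has field at most $3w_a+2-R_a=-1$, which restarts the old sequence. At all other times $p=q$, and the term $3f_a$ fixes the sign with margin $1$.

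The new states are distinct, because $q$ separates the two halves. The old units have total weight at most $17w$, and $e,p,q$ have weights at most $33w$, $42w$ and $28w$. The sum is at most $120w$.
\end{proof}

A \emph{loop} is a network, not necessarily symmetric, whose units form layers $L_0,L_1,L_2$, such that the fields in $L_{i+1}$ depend only on $L_i$. Indices are taken modulo $3$. A \emph{$G$-run} of a loop is a sequence $y(r)\in[0,1]^{L_r}$ in which each coordinate of $y(r+1)$ is within $e^{-G}$ of the sigmoid of its field at $y(r)$.

\begin{lemma}\label{sim}
Consider a loop with $u$ units and total weight at most $w$, and let $G,t\ge1$. There is an RBM with $U\le u+C\ln(2t)$ units in each layer, whose visible units include those of the loop, and with
\[
\|\theta\|_\infty\le\Gamma:=Ct^7u(w+G),
\]
that has the following property. Let $y(0),\dots,y(2t)$ be a $G$-run with $y(0)$ Boolean, and let $x$ be $y(0)$ padded with zeros. Then, on the units of $L_{2t}$:
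\begin{enumerate}
\item if the run is Boolean, $X_t=y(2t)$ with probability at least $1-2tUe^{-G}$;
\item $\|\tilde x_t-y(2t)\|_\infty\le(2\Gamma)^{2t}e^{-G}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=w+G$. Take the clock of Lemma \ref{clock} with $t<2^j\le2t$, and multiply its parameters by $uA+G$. The functions
\[
\chi_0=1-\chi,\qquad \chi_1=\chi-\chi',\qquad \chi_2=\chi'
\]
indicate the time modulo $3$. Add $-A(1-\chi_i)$ to the field of every unit in $L_{i+1}$. Then add the reverse of every edge that enters a loop unit, with the same weight. The result is a symmetric network $(J,\beta)$. Since $120<2^7$, its total weight is at most $\Gamma$. Take $\mathbf W=J$ and $\mathbf b=\mathbf c=\beta$. Each layer update of this RBM is one parallel update of $(J,\beta)$.

Let $\bar y(r)$ consist of $y(r)$ on $L_r$, zeros on the other two layers, and the $r$th clock state. Consider the fields in this state. A unit of $L_{r+1}$ has exactly its field in the loop, since its reversed edges come from $L_{r+2}$, which is zero. Every other loop unit has field at most $w-A=-G$. The field of a clock unit has changed by at most $uA$, so it has the correct sign and modulus at least $G$. Therefore
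\[
\|\bar y(r+1)-\sgm(J\bar y(r)+\beta)\|_\infty\le e^{-G}\qquad(0\le r<2t).
\]
The first claim follows by a union bound. The second follows by induction, since $y\mapsto\sgm(Jy+\beta)$ is $\Gamma$-Lipschitz in the supremum norm.
\end{proof}

Our loops are built from the following parts. A \emph{gate} $\one[f\ge0]$, where $f$ is an integer affine function of Boolean units, is a unit with field $G(2f+1)$. Its Boolean value is allowed in a $G$-run. A \emph{register} is a group of gates with one copy in each layer. Unless stated otherwise, each copy repeats the preceding one. \emph{Round} $r$ is the passage from $y(3r)$ to $y(3r+3)$. We always take $t=3B$ for an integer $B\ge1$, so the rounds are $0,\dots,2B-1$.

The \emph{timer} is a register $\kappa$ of $\nu=\lceil\log_2(2B)\rceil$ bits, least significant first. The layer $L_1$ has extra gates $\omega_i=\one[\kappa_1=\dots=\kappa_i=0]$, and we put $\omega_0=1$. The copy of $\kappa_i$ in $L_2$ is $\one[\kappa_i+2\omega_i-\omega_{i-1}\ge1]$. This subtracts $1$ modulo $2^\nu$ in each round. If the timer starts at $\ell<2B$, then $\omega:=\omega_\nu$ equals $1$ in round $\ell$ and in no other round.

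\begin{theorem}\label{lower}
Let $k=m\ge C$, $T\ge1$ and $\Lambda\ge m^{22}$. Then for every $n$,
\[
\sup_S\Rad(\mathcal G(T,\Lambda))\ge c\min\Big\{1,\ \sqrt{\frac{m^2\min\{T,\ \ln\Lambda,\ m\}}n}\Big\}.
\]
\end{theorem}
\begin{proof}
Remark \ref{one} covers $T<3$. Otherwise let $v=\lfloor cm\rfloor$ for a small constant $c$, and let
\[
B=\big\lfloor\min\{T/3,\ \tfrac12\log_2\Lambda,\ v\}\big\rfloor .
\]
By Lemma \ref{store}, it suffices to store bits $y_{ij\ell}$ for $1\le i,j\le v$ and $0\le\ell<B$. Encode them in the integers $N_{ij}=\sum_\ell2^{B-1-\ell}y_{ij\ell}$.

The loop performs binary search. It has the timer and registers $\alpha,\alpha'\in\{0,1\}^v$, $p,z\in\{0,1\}^B$ and $o\in\{0,1\}$. In $L_1$ it also has the gates
\[
g_j=\one\Big[\sum_iN_{ij}\alpha_i-\sum_\ell2^{B-1-\ell}(z_\ell+p_\ell)-2^B(1-\alpha'_j)\ge0\Big],\qquad1\le j\le v .
\]
Write $g=\sum_jg_j$. In $L_2$, the copy of $z_\ell$ is $\one[2z_\ell+p_\ell+g\ge2]$, and the copy of $o$ is $\one[2o+\omega+g\ge2]$. The copy of $p_\ell$ is $p_{\ell-1}$, where $p_{-1}=0$.

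The input point for $(i,j,\ell)$ has $\alpha_i=\alpha'_j=p_0=1$, timer value $\ell$, and all other coordinates zero. Among the gates $g_1,\dots,g_v$, only $g_j$ can fire. By induction, at the start of round $r<B$, the register $p$ marks position $r$ and $z$ holds the first $r$ binary digits of $N_{ij}$. Hence $g=y_{ijr}$ in that round, and the run ends with $o=y_{ij\ell}$.

The loop has at most $Cv$ units and total weight at most $CGv^22^B$. Apply Lemma \ref{sim} with $t=3B\le T$ and $G=C\ln m$. The RBM has at most $m$ units in each layer, and we pad it with disconnected units. Its parameters are at most $Cm^{10}2^B\ln m\le m^{11}2^B\le\Lambda$. Its chain reproduces the final value of $o$ with probability at least $3/4$. So the update for the bias of $o$ stores $v^2B$ bits.
\end{proof}

\section{Rademacher Complexity with Mean-Field Approximation}
Corollary \ref{lip} has no analogue for mean-field iteration. We show that the iteration can behave chaotically for exponentially many steps, and so read an ever longer string of digits from a single bounded weight.

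\begin{lemma}\label{chaos}
Let $Q\ge2$ be an integer and $R=40Q^2$. For $0\le q<Q$ put
\[
I_q=\Big[\frac{q+1/4}Q,\frac{q+3/4}Q\Big],\qquad s_q(z)=\sgm\Big(R\Big(z-\frac{q+1/2}Q\Big)\Big).
\]
Define
\[
s(z)=\sum_q(-1)^qs_q(z),\qquad \Phi(u)=\sgm\Big(R\big(\sgm(R(u-\tfrac12))-\tfrac12\big)\Big).
\]
For every finite sequence $q_1,\dots,q_L$ in $\{0,\dots,Q-1\}$, there is $N\in[-1,1]$ such that the orbit
\[
z_1=\Phi(s(0)+\sgm N),\qquad z_{r+1}=\Phi(s(z_r))
\]
satisfies $z_r\in I_{q_r}$ for $1\le r\le L$.
\end{lemma}
\begin{proof}
For $u\le0.3$ we have $\Phi(u)\le e^{-R/4}<1/(4Q)$. Symmetrically, $\Phi(u)>1-1/(4Q)$ for $u\ge0.7$. At one endpoint of $I_q$, the function $s$ is within $Qe^{-10Q}<0.01$ of $0$. At the other endpoint it is equally close to $1$. Hence $\Phi(s(I_q))$ contains all the intervals $I_{q'}$. Choosing preimages backwards from a point of $I_{q_L}$ gives a suitable $z_1\in I_{q_1}$. Finally, $|s(0)|<0.01$, $\sgm(-1)<0.27$ and $\sgm(1)>0.73$. So some $N\in[-1,1]$ produces this $z_1$.
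\end{proof}

\begin{theorem}\label{mf}
For all $k,m$, all finite $T,\Lambda\ge1$ and every sample $S$ of size $n$,
\[
\Rad(\mathcal M(T,\Lambda))\le C\sqrt{\frac{DT\ln(\Lambda D)}n}.
\]
If $k=m\ge C$, $3\le T\le2^{cm}$ and $\Lambda\ge(mT)^{10}$, then for every $n$,
\[
\sup_S\Rad(\mathcal M(T,\Lambda))\ge c\min\Big\{1,\ \sqrt{\frac{m^2\,T\ln m}n}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\|\theta-\theta'\|_1\le\delta$. One layer update turns a supremum distance $\xi$ between the two iterations into at most $(k+m)\Lambda\xi+\delta$. So $\tilde\Delta^\phi_{\theta,t}$ is $(\Lambda D)^{CT}$-Lipschitz in $\theta$ for $t\le T$. A grid in $\theta$ and (F1) give the upper bound.

For the lower bound, let $v=\lfloor cm\rfloor$, $B=\lfloor T/3\rfloor\le2^v$, $E=\lfloor\log_2v\rfloor$ and $Q=2^E$. We store bits $y_{ij\ell e}$ for $1\le i,j\le v$, $1\le\ell\le B$ and $1\le e\le E$. For each $(i,j)$, apply Lemma \ref{chaos} with $L=2B$. For $\ell\le B$ let $q_\ell$ have binary digits $(y_{ij\ell e})_e$, and for $\ell>B$ let $q_\ell=0$. Call the resulting number $N_{ij}$.

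The first part of the loop computes the orbit. Its units and fields are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Layer & Unit & Field\\
\midrule
$L_1$ & $g_j$, $1\le j\le v$ & $\sum_iN_{ij}\alpha_i-(G+1)(1-\alpha'_j)$\\
$L_1$ & $s_q$, $0\le q<Q$ & $R\,(z-(q+\frac12)/Q)$\\
$L_2$ & $z'$ & $R\,(\sum_q(-1)^qs_q+\sum_jg_j-\frac12)$\\
$L_0$ & $z$ & $R\,(z'-\frac12)$\\
$L_0$ & $\alpha_i,\alpha'_i$, $1\le i\le v$ & $-G$\\
\bottomrule
\end{tabular}
\end{center}
Start with $z=0$ and with $\alpha,\alpha'$ the $i$th and $j$th unit vectors. In round $0$, give $g_j$ the value $\sgm N_{ij}$ and the other $g_{j'}$ the value $0$. After that, give $\alpha$, $\alpha'$ and every $g_{j'}$ the value $0$. Always give $s_q$, $z'$ and $z$ the exact sigmoids of their fields. This is a $G$-run. At the start of round $r\ge1$, the unit $z$ holds the point $z_r$ of Lemma \ref{chaos}.

The second part reads the digits. It has the timer and registers $\zeta\in\{0,1\}^E$ and $o\in\{0,1\}$. In $L_1$ it has units $a_1,\dots,a_{Q-1}$, where $a_q$ has field $4QG(z-q/Q)$. At the start of each round, $z$ is $0$ or lies in one of the intervals $I_q$. So the values $a_q=\one[z\ge q/Q]$ are allowed in a $G$-run. With $a_0=1$ and $a_Q=0$, the $e$th binary digit of the index of the current interval is
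\[
d_e=\sum_q\operatorname{bit}_e(q)\,(a_q-a_{q+1}),
\]
which is an integer affine function. In $L_2$ we place the gates $d'_e=\one[d_e+\zeta_e+\omega\ge3]$. The copy of $o$ in $L_0$ is $\one[o+\sum_ed'_e\ge1]$.

The input point for $(i,j,\ell,e)$ has $\alpha_i=\alpha'_j=\zeta_e=1$, timer value $\ell$, and all other coordinates zero. Its run ends with $o=y_{ij\ell e}$.

The loop has at most $Cv$ units and total weight at most $CGv^3$. Apply Lemma \ref{sim} with $t=3B$. The RBM has at most $m$ units in each layer, and $\Gamma\le CB^7v^4G$. Choose $G=C_1(Bv)^2$, with $C_1$ a large constant. Then $(2\Gamma)^{6B}e^{-G}\le1/4$ and $\Gamma\le CC_1(Bv)^9\le\Lambda$. Hence $\mathcal M(T,\Lambda)$ stores $v^2BE\ge cm^2T\ln m$ bits, and Lemma \ref{store} completes the proof.
\end{proof}

\begin{corollary}
Let $k=m\ge C$, $T=2^{cm}$ and $\Lambda=(mT)^{10}$. For every data distribution, $O(m^3)$ samples suffice to estimate the means of all functions in $\mathcal G(T,\Lambda)$ within $1/5$ by their empirical means, with probability $0.99$. For some data distribution, the same task for $\mathcal M(T,\Lambda)$ requires $2^{\Omega(m)}$ samples.
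\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{upper}. For the second, take the uniform distribution on the $d=2^{\Omega(m)}$ points constructed above. Given at most $d/4$ samples, store $0$ on the sampled points and $1$ on the others. The resulting function has empirical mean at least $-1/4$ and population mean at most $-1/2$.
\end{proof}

\section{Future Direction}
Three questions remain open here. Can $\ln(1/\mu(a))$ in Theorem \ref{stable} be replaced by its square root, as Remark \ref{sqrt} suggests? What is the exact order for short Gibbs chains, where Theorems \ref{upper} and \ref{lower} differ by a factor of at most $C\sqrt{\ln m}$? And is the dimension of mean-field CD still linear in $T$ when the weights are unrestricted? The upper bound in Theorem \ref{mf} needs bounded weights, and without them the bound of \citet{KM} is quadratic in $T$.

\begin{thebibliography}{99}
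\small
\bibitem[Bartlett et~al.(1998)]{Bartlett} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

\bibitem[Borwein and Erd\'elyi(1996)]{Borwein} P.~Borwein and T.~Erd\'elyi. A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.}, 476, 1996.

\bibitem[Ding and Peres(2013)]{Ding} J.~Ding and Y.~Peres. Sensitivity of mixing times. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Doron-Arad et~al.(2026)]{Doron} I.~Doron-Arad, I.~Mehalel and E.~Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.

\bibitem[Dudley(1967)]{Dudley} R.~Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 1967.

\bibitem[Glaser et~al.(2024)]{Glaser} P.~Glaser, K.~H. Huang and A.~Gretton. Near-optimality of contrastive divergence algorithms. \emph{NeurIPS}, 2024.

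\bibitem[Goldberg and Jerrum(1995)]{Goldberg} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Goles and Olivos(1981)]{Goles} E.~Goles and J.~Olivos. The convergence of symmetric threshold automata. \emph{Information and Control}, 51, 1981.

\bibitem[Haussler(1995)]{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69, 1995.

\bibitem[Hinton(2002)]{Hinton} G.~Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 14, 2002.

\bibitem[Honorio(2011)]{Honorio} J.~Honorio. Lipschitz parametrization of probabilistic graphical models. \emph{UAI}, 2011.

\bibitem[Jiang et~al.(2018)]{Jiang} B.~Jiang, T.-Y. Wu, Y.~Jin and W.~H. Wong. Convergence of contrastive divergence algorithm in exponential family. \emph{Ann. Statist.}, 46, 2018.

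\bibitem[Karpinski and Macintyre(1997)]{KM} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.}, 54, 1997.

\bibitem[Kato(1966)]{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Khoo and Pan(2026)]{Khoo} Y.~Khoo and J.~Pan. Understanding gradient dynamics of restricted Boltzmann machines for variational inference. arXiv:2612.05267, 2026.

\bibitem[Koiran and Sontag(1998)]{KS} P.~Koiran and E.~Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Appl. Math.}, 86, 1998.

\bibitem[Mitrophanov(2005)]{Mitrophanov} A.~Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.}, 42, 2005.

\bibitem[Nagy and Zem\'anek(1999)]{Nagy} B.~Nagy and J.~Zem\'anek. A resolvent condition implying power boundedness. \emph{Studia Math.}, 134, 1999.

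\bibitem[O'Cinneide(1993)]{OCinneide} C.~O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 65, 1993.

\bibitem[Orponen(1996)]{Orponen} P.~Orponen. The computational power of discrete Hopfield nets with hidden units. \emph{Neural Computation}, 8, 1996.

\bibitem[Pollack and Roy(1993)]{Pollack} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.

\bibitem[Smolensky(1986)]{Smolensky} P.~Smolensky. Information processing in dynamical systems: foundations of harmony theory. In \emph{Parallel Distributed Processing}, volume 1. MIT Press, 1986.

\bibitem[Sutskever and Tieleman(2010)]{Sutskever} I.~Sutskever and T.~Tieleman. On the convergence properties of contrastive divergence. \emph{AISTATS}, 2010.

\bibitem[Welling and Hinton(2002)]{Welling} M.~Welling and G.~Hinton. A new learning algorithm for mean field Boltzmann machines. \emph{ICANN}, 2002.

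\bibitem[Zhang(2015)]{Zhang} X.~Zhang. Rademacher complexity of the restricted Boltzmann machine. arXiv:1512.01914, 2015.
\end{thebibliography}

\end{document}
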